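# Cooperative Multi-Agent Constrained POMDPs: The Memory Missing from a Multiplier-Independent Information State Has Exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team that faces $K$ discounted constraints and shares no randomness. A common information state that is independent of the Lagrange multipliers suffices for every Lagrangian relaxation, but not for the constrained problem. We determine how much memory must be added to it. Up to factors polynomial in $K$, $\log(1/\epsilon)$ and the effective horizon, a deterministic register with $\epsilon^{-2/5}$ states reproduces the whole cost vector of any coordination policy within $\epsilon$. The bound does not depend on the number of agents or on the sizes of the state, action and observation spaces. The exponent $2/5$ is optimal, even for two agents, an exact two-valued information state, and a problem satisfying Slater's condition and strong duality. The main tool is a sharp Carathéodory theorem for indivisible weights.

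## I. Introduction

An information state is a summary of the past that predicts costs and observations. In an unconstrained problem, a decision-maker needs to remember nothing else. The common-information approach [2] brings this principle to teams through a coordinator, who sees the common observations and prescribes how each agent uses its private information.

Khan and Subramanian [1] develop such a summary for cooperative multi-agent constrained POMDPs (MA-C-POMDPs). Their *approximate sufficient common state* (ASCS) predicts each cost separately, so one representation serves all Lagrange multipliers. They note that a policy computed from it may violate the constraints, and that it is hard to say how an optimal policy combines the Lagrangian-optimal prescriptions.

In that model the agents share no randomness and the coordinator is deterministic. It can combine prescriptions only by assigning them to different common histories, and these are the distinctions that the ASCS discards. We ask how much of the discarded history must be restored to solve the constrained problem within $\epsilon$.

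### A. Related Work

Approximate information states were developed for one agent in [3] and for teams in [4]. Shared randomness makes constrained team problems convex [5], [6]. Without it, strong duality can fail, as the authors of [1] later record in [6]. We use neither the duality theorem of [1] nor its bound on the loss from compressing private histories.

Our coordinator resembles a deterministic controller of a multi-objective MDP. Such controllers can need arbitrarily large memory, and Delgrange et al. [7] study their synthesis under a given memory bound. The closest general guarantees known to us are McMahan's [8], [9]. They append a rounded value demand or budget vector to the state, which takes order $\epsilon^{-K}$ values at a fixed horizon. We also work with promised continuation costs, but store only an index into a short list of them.

Approximate Carathéodory theorems, such as [10], are free to choose new weights. Our weights are probabilities of histories and cannot be split. For equal weights, the integer Carathéodory theorem of Eisenbrand and Shmonin [11] gives a logarithmic bound. Besides their exchange argument, we adapt the polynomial method for Sperner capacity [12], [13] and the principle that dense sets have long progressions among their subset sums [14], [15]. The lower bound combines digits with convexity, in the spirit of Behrend [16].

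### B. Contributions

- Theorem 1(a) shows that about $\epsilon^{-2/5}$ additional states always suffice. This is $\frac25\log(1/\epsilon)$ bits to leading order, against $K\log(1/\epsilon)$ bits for a budget vector.
- Theorem 1(b) shows that no smaller exponent holds for all $K$.
- Theorem 2 extends the bound of [11] to unequal weights, where the logarithmic dependence on the accuracy becomes a power law.

### C. Organization

Section II sets up the model and Section III gives the main theorem. Section IV proves the Carathéodory theorem, using four lemmas from Appendix A. Section V concludes.

### D. Notation

- $\|\cdot\|$ is the maximum norm, $\log$ has base 2, and vector inequalities are element-wise.
- For a family $(y_i)$ and an index set $X$, we write $y(X)=\sum_{i\in X}y_i$. A *signed sum* has coefficients in $\{0,\pm1\}$.
- For a set $P$ containing $0$, $hP$ is the set of sums of $h$ elements of $P$, with repetition allowed.
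- The symbols in Section IV and Appendix A are local to those parts.

## II. Model

We use the model of [1], with costs scaled to $[0,1]$.

1. **System.** There are $N$ agents with finite action sets and a controlled Markov state $S_t$. At time $t$ all agents see a common observation $O_t$, and each also sees a private observation. Observation spaces are countable.

2. **Costs.** The joint action $A_t$ incurs an objective cost $c(S_t,A_t)\in[0,1]$ and constraint costs $d(S_t,A_t)\in[0,1]^K$, where $K\ge1$. The discount factor is $\alpha\in(0,1)$.

3. **Prescriptions.** Each agent maintains a private state by a fixed recursion. A prescription $\xi\in\mathcal E$ gives each agent a map from its private state to distributions on its actions. Agents draw their actions independently.

4. **Coordination policies.** A coordination policy $v$ chooses $\Xi_t\in\mathcal E$ as a deterministic function of $O_{1:t}$. If the private states are the full private histories, these policies are exactly the decentralized behavioral policy-profiles.

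5. **Optimization problem.** Let
$$J(v)=(C(v),D(v))=\mathbb E^{v}\sum_{t\ge1}\alpha^{t-1}(c,d)(S_t,A_t).$$
The team minimizes $C(v)$ subject to $D(v)\le\breve D$. We assume feasibility and denote the infimum by $\underline C$. A policy is *$\epsilon$-optimal* if $C\le\underline C+\epsilon$ and $D\le\breve D+\epsilon\mathbf 1$.

The next definition is the time-invariant ASCS of [1], with its numerical constants absorbed.

**Definition 1 (Common state).** An $(\epsilon_c,\delta_c)$-ASCS is a recursion $Z_1=\phi_1(O_1)$, $Z_{t+1}=\phi(Z_t,\Xi_t,O_{t+1})$, together with predictions $\hat r(z,\xi)\in[0,1]^{K+1}$ and $\hat P(\cdot\mid z,\xi)$. Given any possible $(O_{1:t},\Xi_{1:t})$:

- the conditional mean of $(c,d)(S_t,A_t)$ is within $\epsilon_c$ of $\hat r(Z_t,\Xi_t)$;
- the conditional law of $O_{t+1}$ is within $\delta_c$ of $\hat P(\cdot\mid Z_t,\Xi_t)$ in total variation.

The ASCS is *exact* if $\epsilon_c=\delta_c=0$.

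**Definition 2 (Register).** An *$m$-state register policy* maintains a variable $M_t$ with at most $m$ values and uses deterministic maps
$$M_1=\psi_1(O_1),\qquad M_{t+1}=\psi(M_t,Z_t,O_{t+1}),\qquad \Xi_t=\pi(M_t,Z_t).$$

Every agent can run its own copy of the register. The maps do not depend on $t$, so any clock counts toward $m$. The case $m=1$ gives the time-homogeneous policies of [1].

## III. Characterization of the Register Size

Fix $\alpha$. Let $m^\star(\epsilon,K)$ be the least $m$ such that every problem with at most $K$ constraints, equipped with any exact ASCS, has an $\epsilon$-optimal $m$-state register policy.

**Theorem 1 (Register size).** *Let $0<\epsilon\le1/2$.*

*(a) For every $(\epsilon_c,\delta_c)$-ASCS and every coordination policy $v$, there is an $m$-state register policy $v'$ with*
$$m\le\Big((K+1)\log\frac{2}{\epsilon(1-\alpha)}\Big)^{O(1)}(1-\alpha)^{-9/5}\,\epsilon^{-2/5}$$
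*and*
$$\|J(v')-J(v)\|\le\epsilon+\frac{2\epsilon_c}{1-\alpha}+\frac{2\alpha\delta_c}{(1-\alpha)^2}.$$
*The constant in $O(1)$ is absolute.*

*(b) For all integers $b\ge2$ and $L\ge1$, there is a two-agent problem with $K\le26L^2$ and an exact two-valued ASCS, which satisfies strong duality and Slater's condition with margin $1/3$. If $\epsilon\le b^{-5L-2}/100$, every $\epsilon$-optimal register policy for it has more than $b^{2L}/2$ states.*

*(c) As $\epsilon\to0$ with $K$ fixed, all limit points of $\log m^\star(\epsilon,K)/\log(1/\epsilon)$ lie in $[\frac25-O(K^{-1/2}),\frac25]$. For a suitable $K=O(\log^2(1/\epsilon))$, $m^\star(\epsilon,K)$ equals $\epsilon^{-2/5}$ up to polylogarithmic factors.*

*Proof.* **(a)** Consider the surrogate system in which $O_1$ has its true law, later observations follow $\hat P$, and costs are $\hat r$. Let $\hat J$ denote its discounted cost. Under any coordination policy, the true and surrogate observations can be coupled to agree through time $t$ with probability at least $1-(t-1)\delta_c$. Hence
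$$\|J-\hat J\|\le\frac{\epsilon_c}{1-\alpha}+\frac{\alpha\delta_c}{(1-\alpha)^2}.$$
It therefore suffices to achieve $\|\hat J(v')-\hat J(v)\|\le\epsilon$, and we work in the surrogate system.

Let $\mathcal V(z)\subseteq[0,1/(1-\alpha)]^{K+1}$ be the set of cost vectors of coordination policies started from $z$. Put
$$\eta=\frac{\epsilon(1-\alpha)^2}{2},\qquad T=\Big\lceil\frac1{1-\alpha}\ln\frac2{\epsilon(1-\alpha)}\Big\rceil,$$
and let $s$ be the bound of Theorem 2 for dimension $K+1$ and accuracy $\eta$.

We construct the register forward in time, together with promised costs $Y_t\in\mathcal V(Z_t)$. The *input* at time $t$ is $O_1$ if $t=1$ and $(M_{t-1},Z_{t-1},O_t)$ otherwise. It takes countably many values and will determine $(Z_t,Y_t)$. Let $Y_1$ be the cost of $v$ conditional on $O_1$.

At time $t\le T$, fix a value $z$ of $Z_t$ with positive probability. Apply Theorem 2 to the inputs that lead to $z$, with their conditional probabilities as weights and $(1-\alpha)Y_t$ as vectors. This gives points $y_{t,z,1},\dots,y_{t,z,s}\in\mathcal V(z)$ and assigns an index $j$ to each input. Set $M_t=(t,j)$ and $Y'_t=y_{t,Z_t,j}$. Averaging over $z$ gives
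$$\|\mathbb EY'_t-\mathbb EY_t\|\le\eta/(1-\alpha).$$

For each $y_{t,z,j}$, fix a policy that attains it from $z$. Let $\pi((t,j),z)$ be its first prescription, and let $Y_{t+1}$ be its cost-to-go after observing $O_{t+1}$. Then
$$\mathbb EY'_t=\mathbb E\hat r(Z_t,\Xi_t)+\alpha\,\mathbb EY_{t+1}.$$
After time $T$ the register enters an absorbing state. All unspecified values of the maps are arbitrary. Telescoping the last two displays gives
$$\|\hat J(v')-\hat J(v)\|\le\frac{\eta}{(1-\alpha)^2}+\frac{\alpha^T}{1-\alpha}\le\epsilon .$$
The register has $Ts+1$ states, which satisfies the stated bound.

**(b)** *The instance.* Put $R=b^L$, $n=R^2$ and $Q=8n^2b$. The first common observation and each agent's action range over the $n$ pairs $(i,j)\in\{0,\dots,R-1\}^2$. For $o=(i,j)$ let
$$X(o)=4iR+2j<4n,\qquad \mathbb P(O_1=o)=\frac{Q+X(o)}{W},$$
where $W\le9n^3b$ is the normalizing constant. The system is "on" at time 1 and "off" afterwards. When it is off, costs vanish and observations are constant. Private observations and private states are constant.

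Let $f_1(o),\dots,f_L(o)$ be the base-$b$ digits of $i$, most significant first, and let $f_{L+1}(o)=j$. Set $g_l=R$ for $l\le L$ and $g_{L+1}=1$. Fix a level $l$, a value $p$ of the prefix $(f_1,\dots,f_{l-1})$, and a value $r\ge1$ of $f_l$. Define
$$\theta_l(p,r)=\min\{X(o): o\text{ has prefix }p,\ f_l(o)=r\}-g_l .$$
If $o$ has prefix $p$, then $X(o)-\theta_l(p,r)$ is at least $g_l$ when $f_l(o)\ge r$, and at most $-g_l$ otherwise. Put $F_l(o)=\sum_{r=1}^{f_l(o)}\theta_l(p,r)$, an integer in $[0,b^{3L+2})$. Whenever $o$ and $a$ have the same prefix of length $l-1$, it follows that
$$X(o)\big(f_l(o)-f_l(a)\big)-\big(F_l(o)-F_l(a)\big)\ \ge\ g_l\,\mathbf 1\{f_l(o)\ne f_l(a)\}.\tag{1}$$

The *features* are $j/R$ and all functions $f/b$, where $f$ is a base-$b$ digit of $i$, of $j$, or of some $F_l$. There are $1+2L+(L+1)(3L+2)\le13L^2$ features. Each feature $\varphi$ gives two constraints.

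If both agents play the same action $a$ at time 1, the objective cost is $0$ and these two constraint costs are $(2\pm\varphi(a))/3$. If their actions differ, the objective cost is $1$ and all constraint costs are $0$. The thresholds $\breve D$ are the costs of the policy in which both agents play $O_1$.

The on/off variable is an exact ASCS. The primal and dual values are both $0$. Deliberate disagreement gives Slater's condition with margin $1/3$.

*Removing private randomization.* Take an $\epsilon$-optimal register policy with $m$ states. Let $\sigma(o)$ be a most likely action of agent 1 in register state $\psi_1(o)$, chosen as a function of that state. Thus $\sigma$ has at most $m$ values.

The agents draw independently, so given $o$ they agree with probability at most that of agent 1 playing $\sigma(o)$. They disagree with probability at most $\epsilon$ overall. Hence both play $\sigma(O_1)$ with probability at least $1-2\epsilon$, and always playing $\sigma(O_1)$ violates each constraint by at most $3\epsilon$. For every feature, therefore,
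$$\Big|\sum_o\big(Q+X(o)\big)\big(\varphi(o)-\varphi(\sigma(o))\big)\Big|\le9\epsilon W<R/b.\tag{2}$$

*Rigidity.* Apply (2) to a digit $f$. The terms containing $X$ contribute at most $4n^2b=Q/2$, so
$$Q\,\Big|\sum_o\big(f(o)-f(\sigma(o))\big)\Big|<R+Q/2<Q .$$
The sum is an integer and must vanish. Thus $\sigma$ preserves the unweighted sum of every digit, and hence of every $f_l$ and $F_l$. Now (2) shows that $\sum_oX(o)(f_l(o)-f_l(\sigma(o)))$ is less than $R$ for $l\le L$, and less than $n/b$ for $l=L+1$.

Sum (1) over $o$ with $a=\sigma(o)$. By induction on $l$, the map $\sigma$ changes none of $f_1,\dots,f_L$. The case $l=L+1$ then shows that it moves fewer than $n/b\le n/2$ points. So $\sigma$ has more than $n/2$ fixed points, and $m>n/2$.

**(c)** For the upper bounds, apply (a) with accuracy $\epsilon/2$ to a feasible policy of cost at most $\underline C+\epsilon/2$. For fixed $K\ge26$, use (b) with $L=\lfloor\sqrt{K/26}\rfloor$ and the largest admissible $b$. This gives the exponent $2L/(5L+2)$. For the last assertion, take $b=2$ and the largest admissible $L$. ∎

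**Remark 1.** The proof of (a) uses no property of $\mathcal E$. Taking $\mathcal E$ to be an action set gives the same bound for deterministic policies in any countable-state multi-objective MDP with costs in $[0,1]$.

**Remark 2.** The instance in (b) explains the exponent. Its $n$ histories have probability about $1/n$. These probabilities agree to relative precision about $1/n$, and within that range they form $\sqrt n$ clusters. The critical accuracy is $n^{-1}\cdot n^{-1}\cdot n^{-1/2}$.

## IV. A Carathéodory Theorem for Indivisible Weights

An *item* $i\in I$ has a weight $w_i>0$ and a vector $x_i\in[0,1]^k$. A *reassignment* is a map $\sigma:I\to I$, and its *error* is
$$\Big\|\sum_{i\in I}w_i\,(x_{\sigma(i)}-x_i)\Big\|.$$

**Theorem 2.** *Let $k\ge2$ and $0<\eta\le1/2$. Every countable family of items with total weight at most $1$ has a reassignment with error at most $\eta$ and*
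$$|\sigma(I)|\le\big(k\log(2/\eta)\big)^{O(1)}\,\eta^{-2/5}.$$

For comparison, keeping the items heavier than $\eta/k$ and applying Carathéodory's theorem to the rest gives $O(k/\eta)$.

We use the parameters
$$G=\lceil4/\eta\rceil,\qquad\Lambda=k\log(G+1),\qquad\ell=\lceil100\Lambda^2\rceil\ge3600,$$
and write $X\lesssim Y$ for $X\le\ell^{O(1)}Y$. Put $\tilde x_i=(x_i,1)$. The *saving* of a reassignment of a finite family is $|I|-|\sigma(I)|$. When the saving is positive, the *rate* is the error divided by the saving. A reassignment of a subfamily is extended by the identity.

*Proof of Theorem 2.* Round each vector down to the grid $G^{-1}\mathbb Z^k$, and merge items with equal vectors by adding their weights. At the end, each surviving grid vector is replaced by an original vector that rounds to it. These two operations cost at most $\eta/2$.

Suppose that $n>\ell^{51}$ items remain, and note that $n\le2^\Lambda$. We claim that some reassignment has rate at most $\ell^{c}n^{-7/2}$, for an absolute constant $c$. If an item weighs less than $n^{-4}$, send it to any other item. Otherwise, at least half of the weights lie in $[n^{-4},2/n]$. Then at least $n/\ell$ of them lie in one interval $[w,2w]$ with $w\le2/n$. Rescaling these weights and applying Lemma 3 below proves the claim.

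Apply such reassignments, merging after each, until at most $n_0$ items remain. A step with saving $s$ costs at most $\ell^c\sum_{j=n-s+1}^{n}j^{-7/2}$, so all steps before the last cost at most $\ell^cn_0^{-5/2}$ together. The last step costs at most $\ell^cn^{-5/2}\le\ell^cn_0^{-5/2}$. It suffices to take $n_0=\max\{\ell^{51},\lceil(4\ell^c/\eta)^{2/5}\rceil\}$. ∎

**Lemma 3 (One reduction step).** *Any $n\ge\ell^{50}$ items with distinct vectors in $G^{-1}\mathbb Z^k\cap[0,1]^k$ and weights in $[1,2]$ have a reassignment of rate $\lesssim n^{-5/2}$.*

*Proof.* The proof rests on a dichotomy. If sums and differences of the weights occur at every scale, the weights behave as though divisible (Step 1). Otherwise they lie close to a lattice (Step 2), and we treat fine and coarse lattices separately (Steps 3 and 4).

Round the weights to multiples of $n^{-4}$, which changes any rate by at most $n^{-3}$. Every family of sums counted below has at most $k+2$ coordinates, each in $(n^5G)^{-1}\mathbb Z\cap[-n^3,n^3]$. Since $n\le2^\Lambda$, the number of such sums is at most $(3n^8G)^{k+2}<2^\ell$. This verifies the counting hypotheses of Appendix A.

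Suppose that $\ell$ items have weights in an interval of length $n^{-5/2}$. Lemma 4(a) gives disjoint sets $X,Y$ among them with $\tilde x(X)=\tilde x(Y)$. Sending $X$ bijectively onto $Y$ has rate at most $n^{-5/2}$. We may therefore assume that
$$q\text{ intervals of total length }\lambda\text{ contain the weights of at most }\ell\,(q+\lambda n^{5/2})\text{ items.}\tag{3}$$

**Step 1: A missing scale.** Apply Lemma 5 to the vectors $(w_i,\tilde x_i)$. It gives a set $I'$ of at least $n/2$ items containing $B\ge n/(2\ell^2)$ bases. Put
$$P=\{0\}\cup\{\pm w_i:i\in I'\},\qquad h=\lfloor n/\ell^8\rfloor\le B/\ell^5 .$$

Suppose that $hP$ meets $(\delta/2,\delta]$ for every $\delta=2^{-j}\in[n^{-3/2},1]$. List five copies of one element from each of these intervals. The list has at most $\ell$ entries. Greedy subtraction approximates every point of $[0,3)$ within $2n^{-3/2}$ by a subset sum of the list. Lemma 6 then gives error at most $2\ell n^{-3/2}$ and saving at least $n/4$, as required.

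From now on, fix $\delta\in[n^{-3/2},1]$ with $hP\cap(\delta/2,\delta]=\emptyset$.

**Step 2: The weights are close to a lattice.** Fix the weight $w_*$ of one item of $I'$, and let $|y|_\circ$ be the distance from $y$ to $w_*\mathbb Z$. For $1\le j\le h/3$,
$$y\in jP\ \text{ and }\ |y|_\circ\le\delta\quad\Longrightarrow\quad|y|_\circ\le3j\delta/h.\tag{4}$$
Indeed, $|y|_\circ\in3jP$, so its first $\lfloor h/(3j)\rfloor\ge h/(6j)$ multiples lie in $hP$. They cannot step across $(\delta/2,\delta]$, so all of them are at most $\delta/2$.

Let $H=\lfloor h/120\rfloor\ge n/\ell^9$. For $y,y'\in2HP$, write $y\sim y'$ if $|y-y'|_\circ\le\delta$. By (4) this forces $|y-y'|_\circ\le\delta/10$, so $\sim$ is an equivalence relation. It has at most $w_*/\delta$ classes.

We claim that for some $j<H$, every element of $(j+1)P$ is equivalent to an element of $jP$. If not, choose $y_j\in jP$ inequivalent to all of $(j-1)P$, for $1\le j\le H$. The sets $y_j+P$ with $j\equiv1\pmod 3$ meet disjoint collections of classes. This is because $y_j+p\sim y_{j'}+p'$ with $j'\le j-3$ would give $y_j\sim y_{j'}+p'-p\in(j-1)P$.

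Each of these sets meets as many classes as $P$ does, so $P$ meets at most $6/(H\delta)$ classes. By (4), the weights in one class are covered by two intervals of length $12\delta/h$. Now (3) gives
$$\frac n2\le\ell\Big(\frac{12}{H\delta}+\frac{144\,n^{5/2}}{Hh}\Big)\le\ell^{20}\sqrt n,$$
which contradicts $n\ge\ell^{50}$. This proves the claim.

For this $j$, let $r_1,\dots,r_A\in jP$ represent the classes that meet $jP$. Put $\kappa=w_*/A$, so that $\kappa\ge\delta$ and $A\le2n^{3/2}$. Let $y\in HP$. Adding its summands one at a time shows that each $r_\gamma+y$ is equivalent to some $r_{\gamma'}$. The map $\gamma\mapsto\gamma'$ is injective and hence a permutation. Summing over $\gamma$ gives $|Ay|_\circ\le A\delta/10$. So $y$ is within $\kappa/10$ of $\kappa\mathbb Z$.

Apply this successively to $y=w_i,2w_i,\dots,Hw_i$. It gives an integer $a_i$ with $|w_i-\kappa a_i|\le\kappa/(10H)$. For $i\in I'$ we can thus write
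$$w_i=b_i\rho_i,\qquad b_i=\kappa a_i\in[0.9,2.1],\qquad1\le a_i\le3A,$$
where all the $\rho_i$ lie in an interval of length $\omega=1/(AH)$.

**Step 3: The case $A\ge n/\ell^{10}$.** Let $g=\lceil\ell^5\sqrt A\rceil\le n/4$. Sorting $I'$ by $\rho_i$, we find $g$ items whose $\rho_i$ lie in an interval of length $4g\omega/n$. It suffices to reassign these with zero error for the weights $b_i$, while moving at most twice as many items as are saved. The rate for the weights $w_i$ is then at most
$$24g\omega/n\lesssim A^{-1/2}n^{-2}\lesssim n^{-5/2}.$$

If $\ell$ of these items have the same $a_i$, Lemma 4(a) provides such a reassignment. Otherwise, apply Lemma 5 to their vectors $(a_i,\tilde x_i)$. It gives a set $I''$ of at least $g/2$ items containing $B'\ge g/(2\ell^2)$ bases. Let $P'=\{0\}\cup\{\pm a_i:i\in I''\}$. Let $q$ be the greatest common divisor of these $a_i$, and let $a_*$ be one of them.

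At most three values of $a_i$ share a residue modulo $a_*$, so $P'$ occupies at least $g/(6\ell)$ residues. Consider the Cayley graph of $q\mathbb Z/a_*\mathbb Z$ generated by $P'$. Along a shortest path, every third vertex has a closed neighborhood disjoint from those of the others. The diameter is therefore at most
$$3a_*\cdot6\ell/g\le R:=54\sqrt A/\ell^4 .$$

Every multiple of $q$ in $[0,3/\kappa]\subseteq[0,4a_*]$ is thus a sum of at most $R$ elements of $P'$ and at most $3R+4$ copies of $\pm a_*$. It lies in $h'P'$, where $h'=\lfloor4R+4\rfloor\le B'/\ell^5$.

Apply Lemma 6 to $I''$ with the weights $b_i$, the list of all numbers $2^j\kappa q\le3$ with $j\ge0$, and $\theta=0$. The error is zero and the saving is at least $|I''|-2\ell\ge|I''|/2$, as required.

**Step 4: The case $A<n/\ell^{10}$.** We merge items in pairs. For a pair $p=(i,j)$ in $I'$ with $\rho_i\le\rho_j$, put
$$u_p=x_j-x_i,\qquad\gamma_p=\rho_j-\rho_i,\qquad\beta_p=\frac{b_ib_j}{b_i+b_j}\in\big[\tfrac14,\tfrac32\big],$$
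$$z_p=\frac{w_i+w_j}{a_i+a_j}\,u_p,\qquad e_p=-\beta_p\gamma_pu_p .$$
Sending $i$ to $j$, or $j$ to $i$, changes the weighted sum by
$$w_iu_p=a_iz_p+e_p\qquad\text{or}\qquad-w_ju_p=-a_jz_p+e_p,\tag{5}$$
respectively. The choice of pairs will cancel the $e_p$, and the choice of directions will cancel the $z_p$.

We first find a set $\mathcal P$ of at least $n/\ell^2$ disjoint pairs such that
$$\Big\|\sum_{p\in\mathcal P}e_p\Big\|^2+\sum_{p\in\mathcal P}\|e_p\|^2\lesssim\frac{\omega^2}{n}.\tag{6}$$
Let $S(\tau)$ be the largest number of items of $I'$ whose $\rho_i$ are pairwise at least $\tau$ apart. If $S(n^{-4})\le n/4$, a maximal set of disjoint pairs with $\gamma_p<n^{-4}$ has at least $n/8$ members. It satisfies (6), because $\omega\ge n^{-2}$.

Suppose instead that $S(n^{-4})>n/4$. We have $S(\tau)\le n/8$ for $\tau\ge16\omega/n$, and this range is reached from $n^{-4}$ in at most $\ell/8$ doublings. So $S(\tau)-S(2\tau)\ge n/\ell$ for some $\tau<16\omega/n$. Sort a largest $\tau$-separated set and consider its consecutive pairs. At least $n/\ell$ of them have $\gamma_p<2\tau$, since deleting the upper item of each such pair leaves a $2\tau$-separated set.

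Toss a fair coin for each consecutive pair, and one extra coin at each end. If a pair shows heads and both neighboring coins show tails, put it in $\mathcal P$ with probability $\tau/(4\beta_p\gamma_p)\le1$, independently. The selected pairs are disjoint, and $p$ is selected with probability $\tau/(32\beta_p\gamma_p)$. Consequently
$$\mathbb E\sum_{p\in\mathcal P}e_p=-\frac{\tau}{32}\sum_pu_p,\qquad\mathbb E\sum_{p\in\mathcal P}\|e_p\|^2\le\tau\omega,\qquad\mathbb E|\mathcal P|\ge\frac{n}{96\ell}.$$

The sum of the $u_p$ telescopes, so its norm is at most $1$. Selections three or more places apart are independent. Hence each coordinate of $\sum_{\mathcal P}e_p$ has variance at most $5\tau\omega$, and $|\mathcal P|$ has variance at most $5\,\mathbb E|\mathcal P|$. The left side of (6) thus has mean at most $7k\tau\omega\lesssim\omega^2/n$. Markov's and Chebyshev's inequalities give the required $\mathcal P$.

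Now round each $z_p$ to $n^{-5}\mathbb Z^k$. Apply Lemma 7 repeatedly to the pairs not yet merged. It chooses directions for all but at most $6A\ell$ pairs so that the rounded $z$-terms in (5) sum to zero. The saving is at least $n/\ell^2-6A\ell\ge n/(2\ell^2)$. By (6), and the Cauchy–Schwarz inequality for the unmerged pairs, the error is at most
$$\Big\|\sum_{\mathcal P}e_p\Big\|+\Big(6A\ell\sum_{\mathcal P}\|e_p\|^2\Big)^{1/2}+3An^{-4}\ \lesssim\ \omega\sqrt{A/n}+n^{-3}\ \lesssim\ n^{-3/2}.$$
The rate is therefore $\lesssim n^{-5/2}$. ∎

## V. Conclusion

A multiplier-independent common state becomes sufficient for the constrained problem, to accuracy $\epsilon$, once about $\frac25\log(1/\epsilon)$ bits are added to it. No smaller coefficient works for all numbers of constraints. These bits can be necessary even though they carry no information about future costs or observations.

The result is a worst case over models, and the lower-bound instances have alphabets that grow as $\epsilon$ decreases. The register depends on the target policy, and we do not give an efficient way to learn it. The exact exponent for a given $K$ also remains open.

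## Appendix A. Intermediary Results for Theorem 2

The first lemma is the exchange argument of [11].

**Lemma 4 (Exchange).** *Let $(y_i)$ be finitely many vectors with the same nonzero last coordinate, whose subset sums take fewer than $2^\ell$ values.*

*(a) Any $\ell$ indices contain disjoint nonempty sets $X,Y$ with $|X|=|Y|$ and $y(X)=y(Y)$.*

*(b) A combination $\sum\mu_iy_i$ with nonnegative coefficients in an additive group $\Gamma\subseteq\mathbb R$ equals another such combination with the same coefficient sum and fewer than $\ell$ nonzero coefficients.*

*Proof.* Two of the $2^\ell$ subsets have the same sum. Removing their intersection and comparing last coordinates gives (a). For (b), apply (a) within the support of $\mu$. Subtract $\min_X\mu_i$ from the coefficients on $X$ and add it to those on $Y$. The support shrinks, and we repeat. ∎

**Lemma 5 (Many bases).** *Let $(y_i)$ be $g$ nonzero vectors whose subset sums take fewer than $2^\ell$ values. There is a set $I'$ of at least $g/2$ indices containing at least $g/(2\ell^2)$ disjoint nonempty sets, called bases, of a common size less than $\ell$. For each base, every $y_i$ with $i\in I'$ is a signed sum of the vectors of that base.*

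*Proof.* Call an index set independent if its subset sums are distinct. Such a set has size less than $\ell$. Let $e$ be the largest size of an independent subset of the current index set, and take a maximal disjoint collection of independent sets of size $e$. If it has at least $g/(2\ell^2)$ members, stop. Otherwise delete them, which lowers $e$ and removes fewer than $g/(2\ell)$ indices.

There are fewer than $\ell$ rounds, so at least $g/2$ indices survive and the process stops with $e\ge1$. Adding a further surviving index to a base creates a signed relation, which must involve that index. ∎

**Lemma 6 (Nearly divisible weights).** *Let the items of $I'$ have weights in $[1/2,3]$ that generate the group $\Gamma$, and let $I'$ contain $B$ bases for the vectors $(w_i,\tilde x_i)$, as in Lemma 5. Put $P=\{0\}\cup\{\pm w_i:i\in I'\}$ and let $1\le h\le B/\ell^5$. Suppose that a list of at most $\ell$ elements of $hP$ has a subset sum within $\theta$ of each point of $\Gamma\cap[0,3)$. Then $I'$ has a reassignment with fewer than $2\ell$ images and error at most $\ell\theta$.*

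*Proof.* Put $\beta=B/(8\ell)$. We first choose target masses and then realize them with whole items.

*Target masses.* Let $U_1,\dots,U_B$ be the bases and $w_{\min}$ the least weight. Separate $w_{\min}\sum_j\tilde x(U_j)$ from $\sum_iw_i\tilde x_i$, and apply Lemma 4(b) to the vectors $\tilde x(U_j)$. One base $U$ receives a coefficient of at least $B/(2\ell)=4\beta$. Applying Lemma 4(b) to all remaining terms gives
$$\sum_{i\in I'}w_i\tilde x_i=\sum_{u\in U\cup U'}\mu_u\tilde x_u .$$
Here $U'$ is disjoint from $U$, $|U'|<\ell$, every $\mu_u$ is a nonnegative element of $\Gamma$, and $\mu_u\ge4\beta$ on $U$.

*Reservoirs.* Each element of $hP$ can be written as $w(X)-w(Y)$, with disjoint $X,Y$ drawn from any $h$ bases. Call $(X,Y)$ a *switch*. A *reservoir* consists of disjoint switches, one for each entry of the list. Form $|U|-1$ disjoint reservoirs. They use at most $\ell^2h\le B$ bases and have total weight at most $3\ell^3h\le\beta$. Call all other items *free*.

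*Filling $U'$.* The free items weigh more than $\sum_{U'}\mu_u$. Send to each $u\in U'$ free items of total weight in $(\mu_u-3,\mu_u]$. Transfer the deficit to $U$ by writing $\tilde x_u$ as a signed sum over $U$. Altogether this changes each coefficient on $U$ by less than $3\ell\le2\beta$. Denote the new coefficients by $\mu_1,\dots,\mu_e$. They lie in $\Gamma$ and are at least $2\beta$. By the last coordinate, they sum to the weight of the unassigned items.

*Filling $U$.* Let $F_j=\mu_1+\dots+\mu_j$. Arrange the unassigned items in a row by performing the following steps for $j=1,\dots,e-1$.

1. Append free items until the weight of the row, plus that of the $Y$-sides of reservoir $j$, lies in $(F_j-3,F_j]$. This is possible because the quantity starts at no more than $F_{j-1}+\beta<F_j$, and would reach at least $F_e-\beta>F_j$ if all free items were used.
2. The shortfall from $F_j$ lies in $\Gamma\cap[0,3)$. Choose a subset of the list that approximates it within $\theta$. Append $X$ for the corresponding switches and $Y$ for the others.
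3. Cut the row here, at a weight $F'_j$ with $|F'_j-F_j|\le\theta$. Then append the rest of reservoir $j$.

Finally, append all remaining items and send the $j$-th segment to the $j$-th element $u_j$ of $U$. The error vector is $\sum_{j<e}(F'_j-F_j)(x_{u_j}-x_{u_{j+1}})$, whose norm is at most $\ell\theta$. ∎

The last proof follows the polynomial argument of [12], [13].

**Lemma 7 (Asymmetric zero sums).** *Let $R$ be a positive integer. For $p=1,\dots,R\ell$, let $z_p$ be a vector and let $a_p,a'_p$ be positive integers with $r_p=a_p+a'_p\le R$. Suppose that $\sum_py_pz_p$ takes fewer than $2^\ell$ values as $y$ ranges over $\prod_p\{0,\dots,r_p-1\}$. Then $\sum_pm_pz_p=0$ for some $m_p\in\{0,a_p,-a'_p\}$, not all zero.*

*Proof.* Since $(1-1/R)^{R\ell}<2^{-\ell}$, the sum is constant on a set $\mathcal F$ of more than $\prod_p(r_p-1)$ points. For $x\in\mathcal F$ define
$$f_x(y)=\prod_p\ \prod_{t}(y_p-t),$$
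where $t$ runs over $\{0,\dots,r_p-1\}\setminus\{x_p,\ (x_p+a_p)\bmod r_p\}$. These polynomials have degree $r_p-2$ in $y_p$. They lie in a space of dimension $\prod_p(r_p-1)$ and are therefore linearly dependent.

Since $f_x(x)\ne0$, the matrix $(f_x(y))_{x,y\in\mathcal F}$ cannot be diagonal. So $f_x(y)\ne0$ for some distinct $x,y\in\mathcal F$, and $m=y-x$ has the required properties. ∎
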